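# Takeovers in Financial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a financial network with default costs, it is NP-hard to decide which banks should receive bailout money. We ask what changes if the rescuer may also take over failing banks at their market value, which is zero. We show that maximizing the rescuer's market value and minimizing the welfare loss then become solvable in polynomial time. This holds for every topology, under proportional default costs and greatest clearing, provided that the rescuer has no senior claims that would go partly unpaid without intervention. Under the same assumptions, there is one ranking of the failing banks such that, for every cost of public funds, it is optimal to take over an initial segment. With cash bailouts alone, the optimal decision about a bank can instead flip exponentially often as this cost grows. The problem becomes NP-hard again if the shareholders of a single bank keep any fixed positive stake, or if a single senior claim is impaired.

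## 1 Introduction

When a bank fails, part of its assets is destroyed, and its creditors may fail in turn. A central bank, or a large private creditor, can therefore gain by stepping in. Egressy and Wattenhofer [EW21] showed that choosing whom to help is NP-hard, whether the rescuer cares about its own market value or about the welfare loss.

In their model a bailout is a gift. Actual rescues often transfer ownership: failing banks are nationalized or sold for a token price. The model itself suggests this option, because it assigns market value zero to every defaulting bank. Shareholders who give up such a bank are no worse off than they would be without intervention. So what happens if the rescuer may keep the banks it saves? Figure 1 gives an example.

```
u [4] ---5---\
              +---> e [0] ---7---> rescuer
v [4] ---5---/
```

*Figure 1. Arrows are debts, brackets are cash, and a default destroys half of a bank's assets. Without help all three banks fail and the rescuer collects 2. A gift of 1 to $u$ also saves $e$, and the rescuer nets 6. A second gift, to $v$, lowers this to 5, because the resulting surplus of 3 goes to the shareholders of $e$. By taking over all three banks the rescuer nets 8.*

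With gifts, the rescues of $u$ and $v$ are substitutes. This is what lets [EW21] encode Vertex Cover. We show that the effect comes from the windfall to shareholders. Once the rescuer collects the windfall, and has no impaired senior claims, the problem reduces to minimizing a submodular function. This remains true with cycles and with cascades of any length. Table 1 summarizes the consequences.

| Objective | Budget | Gifts only | Gifts and takeovers |
|---|---|---|---|
| max. own market value | unlimited | NP-hard [EW21] | polynomial (Theorem 3) |
| min. welfare loss | unlimited | NP-hard (Theorem 11) | polynomial (Theorem 3) |
| max. total market value | fixed | NP-hard [EW21] | NP-hard* (Theorem 10) |
| max. number of banks saved | fixed | NP-hard [EW21] | NP-hard* (Theorem 10) |

*Table 1. Complexity in networks without impaired senior claims. The starred problems become polynomial if the rescuer is external and the budget only has to hold in expectation.*

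The examples in [EW21] show that neither size nor centrality identifies the banks worth saving. With gifts, we show that no ranking can do so for all costs of public funds (Theorem 9). With takeovers, such a ranking exists and can be computed efficiently (Theorem 8).

We also show that full ownership and the condition on senior claims are both needed (Theorem 11). In particular, the welfare problem with arbitrary senior claims, as posed in [EW21], stays hard. Finally we return to contracts that exploit a predictable central bank. Under our takeover policy, a contract can strictly benefit all of its signatories only if it shrinks the set of banks that would fail without help (Theorem 12).

## 2 Literature Review

The clearing model is due to Eisenberg and Noe [EN01], and default costs were added by Rogers and Veraart [RV13]. The welfare loss comes from Bernard, Capponi and Stiglitz [BCS22]. We use it in the form given in [EW21].

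Without default costs, cash injections that maximize payments can be found by linear programming [LP12, KKZ22], and Demange [Dem18] ranks banks by the marginal value of an injection. With default costs, hardness is the usual outcome. It is known for all-or-nothing payments [LLPP14], for the objectives above [EW21], and for donations to several banks [HHW25]. Jackson and Pernoud [JP20] prove hardness of eliminating self-fulfilling defaults, solve special topologies, and determine which injections can be recovered. We use the greatest clearing vector, so self-fulfilling defaults do not arise. Other positive results, in related models, give approximations [PK22, KM22] or assume a stochastic block model [DVV24].

Rescue in exchange for ownership is not a new idea. Rogers and Veraart study when a consortium has the incentive and the means to absorb failing banks by merger. Minca and Sulem [MS14] optimize preferred equity infusions when the set of eligible banks is small. To our knowledge, it has not been observed that ownership changes the complexity of choosing whom to rescue.

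On the technical side, Banerjee and Feinstein [BF18] show that without default costs, clearing payments are submodular in the external assets. The first half of Lemma 5 is a relative of this fact. Our ranking uses Topkis's argument for nested minimizers [Top78]. Our reductions build on the vertex and edge banks of [EW21].

## 3 Preliminaries

A *financial network* consists of a set $N$ of banks and a rescuer $0\notin N$. Bank $u$ has cash $x_u\ge0$ and owes $l_{u,v}\ge 0$ to $v\in N\cup\{0\}$, with $l_{u,u}=0$. Its total liabilities are $L_u=\sum_v l_{u,v}$. The rescuer has cash $x_0$ and always meets its obligations, so we count its debts as cash of its creditors. It is *external* if no bank owes it anything. All numbers are rational, and $z^+=\max\{z,0\}$.

The *book assets* of $u$ are $\bar a_u=x_u+\sum_{v\in N}l_{v,u}$, and its *book equity* is $(\bar a_u-L_u)^+$.

Let $\beta\in[0,1)$ be the default cost parameter. A defaulting bank with assets $a_u$ loses $(1-\beta)a_u$ and distributes the estate $e=\beta a_u$. The rescuer's claim may rank equally with the other claims, be junior, or be senior. With $J_u=L_u-l_{u,0}$, a creditor $v\in N$ receives

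$$
q_{u,v}(e)=l_{u,v}\cdot
\begin{cases}
\min\{1,\ e/L_u\} & \text{(equal)},\\
\min\{1,\ e/J_u\} & \text{(junior)},\\
\min\{1,\ (e-l_{u,0})^+/J_u\} & \text{(senior)},
\end{cases}
\tag{1}
$$

where $q_{u,v}=0$ if $l_{u,v}=0$. The rescuer receives $q_{u,0}(e)=\min\{e,L_u\}-\sum_{v\in N}q_{u,v}(e)$. All these functions are nondecreasing. If the rescuer is the only creditor, the three ranks coincide and we regard the claim as equal.

Suppose that each bank $u$ receives a gift $y_u\geq 0$ and that the debts of the banks in a set $T$ are guaranteed. A *clearing vector* is a solution $a\ge 0$ of

$$
a_u=x_u+y_u+\sum_{v\in N}p_{v,u},\qquad
p_{u,v}=\begin{cases}l_{u,v}&\text{if }u\in T\text{ or }a_u\ge L_u,\\ q_{u,v}(\beta a_u)&\text{otherwise.}\end{cases}
\tag{2}
$$

The right-hand side is a bounded monotone map of $a$. By Tarski's theorem there is a greatest clearing vector, and it dominates every vector that lies below its own image. As in [EW21], we always use the greatest one.

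Let $a^0$ be the clearing vector for $T=\emptyset$ and $y=0$. The *failing* banks are $F=\{u\in N:a^0_u<L_u\}$, and the *healthy* banks are $H=N\setminus F$. A senior claim is *impaired* if it is not paid in full under $a^0$.

**Definition 1 (Rescue Plan).** A *plan* $(T,y)$ consists of a set $T\subseteq F$ of banks to take over and a vector $y\geq0$ of gifts. The rescuer pays the liabilities of the banks in $T$ and receives their assets, so its net spend is

$$B=\sum_{u\in N}y_u+\sum_{u\in T}(L_u-a_u).$$

The banks in $D=\{u\notin T:a_u<L_u\}$ default, and those in $F\setminus D$ are *saved*. The original shareholders of $u$ receive $V_u=(a_u-L_u)^+$ if $u\notin T$, and $V_u=0$ if $u\in T$.

Plans with $T=\emptyset$ are the bailouts of [EW21], and we call them *gift plans*. Every plan has $a\ge a^0$. Hence $D\subseteq F$, and no shareholder or private creditor loses from the intervention.

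Let $DL=(1-\beta)\sum_{u\in D}a_u$ be the default loss, let $W=\sum_{u\in N}V_u$, and let $s$ be the number of banks saved. The rescuer's *market value* and the *welfare loss* are

$$
V_0=x_0+\sum_{u}p_{u,0}-B,\qquad
WL_\lambda=DL+\lambda\Big(\sum_u(l_{u,0}-p_{u,0})+B\Big),
$$

where $\lambda\ge0$ is the cost of public funds. The *total market value* is $V_0+W$. These objectives belong to one family. For $\mu\in[0,1]$ and $c\ge0$, put

$$\Phi_{\mu,c}=DL+\mu W-cs,\qquad \Phi_\mu=\Phi_{\mu,0}.$$

**Lemma 2.** *Every plan satisfies $V_0+W+DL=x_0+\sum_{u\in N}x_u$. Consequently, maximizing total market value, minimizing $WL_\lambda$ and maximizing $V_0$ are equivalent to minimizing $\Phi_\mu$ with $\mu=0$, $\mu=\lambda/(1+\lambda)$ and $\mu=1$, respectively.*

*Proof.* The assets of $u$ minus its payments equal $a_u-L_u$ if $u\in T$, equal $(1-\beta)a_u$ if $u\in D$, and equal $V_u$ otherwise. Summing over $N$ cancels the interbank payments and gives the identity. It follows that $WL_\lambda=DL-\lambda V_0+\text{const}=(1+\lambda)DL+\lambda W+\text{const}$. ∎

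A set function $f$ is *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. A submodular function that can be evaluated in polynomial time can be minimized in polynomial time [GLS81, Sch00]. Its minimizers are closed under union. The largest one is found by checking, for each element, whether forcing it into the set raises the minimum.

## 4 Optimal Takeovers

**Theorem 3.** *Consider a financial network without impaired senior claims. For any $\mu\in[0,1]$ and $c\ge0$, a plan that minimizes $\Phi_{\mu,c}$ among all plans can be computed in polynomial time. It makes no gifts and takes over every bank that it saves. In particular, the rescuer can maximize its market value, or minimize the welfare loss for any $\lambda$, in polynomial time.*

The objective itself is not submodular in $T$. In Figure 1, taking over either $u$ or $v$ saves $e$, so the two takeovers are still substitutes when $e$ stays in private hands. We therefore use an auxiliary system with no indirect rescues. In this system, a failing bank outside the chosen set pays default costs *even if it could meet its liabilities*.

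For $S\subseteq F$ and $b\in\mathbb R_{\ge0}^N$, define

$$
\Psi_S(b)_u=x_u+\sum_{v\in H\cup S}l_{v,u}+\sum_{v\in F\setminus S}q_{v,u}(\beta b_v).
$$

For fixed $v$, the functions $q_{v,u}$ are nondecreasing and sum to $\min\{e,L_v\}$ over $u\in N\cup\{0\}$. So $\Psi_S$ is monotone and contracts $\ell_1$-distances by the factor $\beta$. It has a unique fixed point $a(S)$, to which iteration converges from any start. Therefore

$$
b\le\Psi_S(b)\ \Rightarrow\ b\le a(S),\qquad b\ge\Psi_S(b)\ \Rightarrow\ b\ge a(S).
\tag{3}
$$

Since $\Psi_S$ grows with $S$, so does $a(S)$. It ranges from $a(\emptyset)=a^0$ to $a(F)=\bar a$. Define

$$
dl(S)=(1-\beta)\sum_{u\in F\setminus S}a_u(S),\qquad
w(S)=\sum_{u\in H}\big(a_u(S)-L_u\big),
$$

and let $\varphi(S)=dl(S)+\mu w(S)-c|S|$. First we show that the auxiliary system has the right optimum. This step needs no assumption on seniority.

**Lemma 4.** *Every plan with saved set $S$ has $\Phi_{\mu,c}\ge\varphi(S)$. If $S$ is an inclusion-maximal minimizer of $\varphi$, then the plan $(S,0)$ saves exactly $S$ and has clearing vector $a(S)$. It satisfies $DL=dl(S)$ and $W=w(S)$, and is therefore optimal.*

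*Proof.* The clearing vector of a plan with saved set $S$ satisfies $a=y+\Psi_S(a)$. So $a\ge a(S)$ by (3), which gives $DL\ge dl(S)$ and $W\ge w(S)$.

Now let $S$ be a maximal minimizer, and let $S'\supseteq S$ be the set saved by $(S,0)$. The clearing vector of this plan is a fixed point of $\Psi_{S'}$, so it equals $a(S')$. In particular,

$$a_u(S')\ge L_u\quad\text{for all }u\in S'\setminus S.\tag{4}$$

Let $P(S)=\sum_{u\in H\cup S}l_{u,0}+\sum_{u\in F\setminus S}q_{u,0}(\beta a_u(S))$. Summing the equations $a(S)=\Psi_S(a(S))$ gives

$$\sum_{u\in N}x_u=dl(S)+w(S)+R(S),$$

where

$$
R(S)=P(S)+\sum_{u\in S}\big(a_u(S)-L_u\big)+\sum_{u\in F\setminus S}\big(\beta a_u(S)-L_u\big)^+ .
$$

The same identity holds for $S'$. No term of $R$ decreases when we pass from $S$ to $S'$. For $u\in S'\setminus S$, this is because (4) and $a(S')\geq a(S)$ give $a_u(S')-L_u\ge(\beta a_u(S)-L_u)^+$. For the other terms it follows from monotonicity.

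Hence $dl(S')+w(S')\le dl(S)+w(S)$. We also have $w(S')\ge w(S)$ and $|S'|\ge|S|$. Writing

$$\varphi=(dl+w)-(1-\mu)w-c|\cdot|$$

shows that $\varphi(S')\le\varphi(S)$, so $S'=S$ by maximality. Every failing bank is thus either taken over or in default. This gives $DL=dl(S)$ and $W=w(S)$. ∎

**Lemma 5.** *If no senior claim is impaired, then $dl$ and $w$ are submodular, and hence so is $\varphi$.*

*Proof.* Let $\mathcal M$ be the class of nondecreasing submodular functions on the subsets of $F$. It contains the constants and is closed under sums and pointwise limits. We need two more closure properties.

(i) *If $f\in\mathcal M$, and $\psi$ is nondecreasing and concave on an interval containing the values of $f$, then $\psi\circ f\in\mathcal M$.* The increase of $f$ from $S$ to $S\cup S'$ is at most its increase from $S\cap S'$ to $S'$, and starts at a value that is at least as high. By concavity and monotonicity, the first increase of $\psi\circ f$ is also at most the second.

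(ii) *Let $f\in\mathcal M$, let $K\ge\max f$, and let $v\in F$. Put $g(S)=K$ if $v\in S$ and $g(S)=f(S)$ otherwise. Then $g\in\mathcal M$.* Monotonicity is clear. So is the submodular inequality when $v$ lies in both sets or in neither. If $v\in S\setminus S'$, the inequality reads $K+f(S')\ge K+f(S\cap S')$, which holds.

Set $b^0(S)=a^0$ and $b^{i+1}(S)=\Psi_S(b^i(S))$. Since $\Psi_S(a^0)\ge\Psi_\emptyset(a^0)=a^0$, all iterates are at least $a^0$. If the claim on $v\in F$ is senior, then $\beta a_v^0\ge l_{v,0}$, because the claim is not impaired. So in all three cases of (1), $q_{v,u}$ is concave on $[\beta a^0_v,\infty)$ for every $u\in N$.

Suppose that every coordinate of $b^i$ lies in $\mathcal M$. The contribution of $v\in F$ to $b^{i+1}_u(S)$ is $l_{v,u}$ if $v\in S$, and $q_{v,u}(\beta b^i_v(S))\le l_{v,u}$ otherwise. It lies in $\mathcal M$ by (i) and (ii). By induction and passage to the limit, each function $S\mapsto a_u(S)$ lies in $\mathcal M$. This proves the claim for $w$.

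For $dl$, fix $u\in F$ and apply (ii) with $f=a_u$, $K=\bar a_u$ and $v=u$. The resulting function $g$ satisfies

$$\mathbf 1[u\notin S]\,a_u(S)=g(S)-\bar a_u\mathbf 1[u\in S].$$

The right-hand side is a submodular function minus an additive one, so it is submodular. Summing over $u\in F$ finishes the proof. ∎

*Proof of Theorem 3.* By Lemmas 4 and 5, it suffices to find the largest minimizer of the submodular function $\varphi$. It remains to compute $a(S)$ and $F$.

Let $\tilde\Psi_S\le\Psi_S$ be the map obtained by dropping the positive part in the senior case of (1). The two maps agree on vectors above $a^0$. Each coordinate of $\tilde\Psi_S$ is a sum of minima of affine functions. So maximizing $\sum_ub_u$ subject to $0\le b\le\tilde\Psi_S(b)$ is a linear program of polynomial size. The vector $a(S)$ is feasible, and by (3) it is the unique optimum.

This program depends only on the set $Z=F\setminus S$ of banks that pay default costs. We can therefore find $F$ by the usual fictitious default procedure [EN01, RV13]. Start with $Z=\emptyset$, solve the program, add every bank with assets below its liabilities to $Z$, and repeat. The vectors decrease and stay above $a^0$, so $Z\subseteq F$ throughout. After at most $|N|+1$ rounds we reach a clearing vector, which must be $a^0$. ∎

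The theorem also has a consequence for the original model. Let $Q=\sum_{u\in F}(\bar a_u-L_u)^+$ be the total book equity of the failing banks.

**Corollary 6.** *In a network without impaired senior claims, one can compute in polynomial time a gift plan whose value $\Phi_\mu$ is within $\mu Q$ of the optimum. In particular, if no failing bank has positive book equity, an optimal gift plan can be found in polynomial time.*

*Proof.* Let $(S,0)$ be the plan from Theorem 3 with $c=0$. Instead of taking over $S$, give each $u\in S$ the gift $y_u=(L_u-a_u(S))^+$. Then $a(S)+y$ is a clearing vector of $(\emptyset,y)$.

Let $a'\geq a(S)+y$ be the greatest one. All banks of $S$ are solvent under $a'$, so $a'-y$ is a clearing vector of $(S,0)$. Hence $a'-y\le a(S)$, and the two plans lead to the same payments and defaults. The only change in $\Phi_\mu$ is that the shareholders of each $u\in S$ now keep $(a_u(S)-L_u)^+\le(\bar a_u-L_u)^+$. ∎

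## 5 Too Important to Fail

The cost of public funds is hard to estimate, so a central bank would like a list of priorities that does not depend on it. We obtain one from the following standard facts about parametric minimization.

**Lemma 7.** *Let $f$ and $g$ be set functions on $F$ that can be evaluated in polynomial time. Suppose that $g$ is nondecreasing and that $f+tg$ is submodular for all $t\in[t_-,t_+]$. Then the largest minimizer $S_t$ of $f+tg$ shrinks as $t$ grows. Let $S^0\supsetneq\dots\supsetneq S^m$ be its distinct values. The numbers $t^i=\max\{t:S_t=S^i\}$ exist. For $i<m$ we have $t^i<t_+$, and $S^{i+1}$ is also a minimizer at $t^i$. All $S^i$ and $t^i$ can be computed in polynomial time.*

*Proof.* Write $f_t=f+tg$. For $t<t'$, put $S=S_t$ and $S'=S_{t'}$. Following [Top78],

$$f_t(S\cup S')-f_t(S)\le f_t(S')-f_t(S\cap S')\le f_{t'}(S')-f_{t'}(S\cap S')\le0.$$

So $S\cup S'$ minimizes $f_t$, and $S'\subseteq S$. The claims about $t^i$ follow because the set of parameters at which a given set is a minimizer is closed.

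The envelope $t\mapsto\min_Sf_t(S)$ thus has at most $|F|+1$ linear pieces. The method of Eisner and Severance [ES76] finds a lower envelope with $p$ pieces using $O(p)$ minimizations, each at an endpoint or at an intersection of two of the lines. The minimizers do not change in the interior of a piece. It therefore suffices to compute $S_t$ at the endpoints and breakpoints. ∎

**Theorem 8.** *Consider a financial network without impaired senior claims. One can compute in polynomial time an index $\lambda_u\in[0,\infty]$ for each failing bank such that, for every $\lambda\ge0$, taking over $\{u\in F:\lambda_u\ge\lambda\}$ minimizes $WL_\lambda$ among all plans. Taking over $\{u\in F:\lambda_u=\infty\}$ maximizes the rescuer's market value.*

*Proof.* Apply Lemma 7 with $f=dl$, $g=w$ and $t=\mu\in[0,1]$. We have $S_0=F$, since $dl(F)=0$. Put $\mu_u=\max\{\mu:u\in S_\mu\}$ and $\lambda_u=\mu_u/(1-\mu_u)$. Then $S_\mu=\{u:\mu_u\ge\mu\}$, and the claims follow from Lemmas 2 and 4. ∎

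With gifts there is no such ranking. Making public money more expensive can bring a bank back into the optimal bailout, and this can happen many times.

**Theorem 9.** *For every $\beta\in[0,1)$ and $m\ge2$, there is an acyclic network with $O(m^2)$ banks and no senior claims that has the following property. Along an increasing sequence of $2^{m-1}$ values $\lambda\ge1$, one particular bank is alternately saved by every optimal gift plan for $WL_\lambda$ and by none.*

*Proof sketch.* The decisions about $m$ banks form the binary digits of a number $t$. The default loss falls linearly in $t$, while windfalls make $W$ grow like $t^2$. The optimal $t$ then runs through exponentially many consecutive integers, and its last digit alternates. The full proof is in Appendix A.1.

## 6 Takeovers on a Budget

We now bound the net spend $B$. A strict bound keeps the problem hard. If the bound only has to hold on average, a single biased coin flip is optimal.

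**Theorem 10.** *An external central bank with budget $\bar B\ge0$ wants to maximize either the total market value or the number of banks saved.*

*(a) Under the constraint $B\le\bar B$, both problems are NP-hard for every fixed $\beta\in[0,1)$.*

*(b) Among all lotteries over plans with $\mathbb E[B]\le\bar B$, one with the best expected objective can be computed in polynomial time. It uses no gifts and at most two takeover sets, one contained in the other.*

*Proof.* (a) We use networks in which no failing bank has positive book equity. In such a network every bank contributes a nonnegative amount to $B$. A saved bank contributes at least its liabilities minus its cash and incoming payments, and a takeover costs exactly this amount.

For total market value, let all failing banks owe their debts to one bank $h$ that has no liabilities. Saving $u$ costs $L_u-x_u$ and avoids the loss $(1-\beta)x_u$. This is Knapsack.

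For the number of banks saved, we adapt the reduction in [EW21]. Take an instance $(G,k)$ of Clique without isolated vertices, and let $\varepsilon=(1-\beta)/(k+1)$. Vertex bank $v$ has cash $\deg v-\varepsilon$ and owes 1 to each incident edge bank. Each edge bank has no cash and owes 2 to $h$. The budget is $k\varepsilon$. Saving a vertex bank costs $\varepsilon$. An edge bank is saved for free if both endpoints are saved, and otherwise costs at least $1-\beta>k\varepsilon$. So $k+\binom k2$ banks can be saved if and only if $G$ has a $k$-clique.

(b) Let $\ell$ be the quantity to minimize, either $DL$ or $-s$. For an external rescuer, Lemma 2 gives $B=DL+W-\sum_{u\in N} x_u$. Up to additive constants, therefore,

$$\Phi_\mu=(1-\mu)DL+\mu B,\qquad \Phi_{1,c}=B-cs.$$

If $\ell=DL$, apply Lemma 7 as in Theorem 8. If $\ell=-s$, apply it with $f=dl+w$, $g(S)=|S|$ and $t=-c\in[-1-\sum_u\bar a_u,\ 0]$. In both cases the chain starts at $S^0=F$; in the second case this is because $0\le dl+w\le\sum_u\bar a_u$.

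By Lemma 4, each plan $(S^i,0)$ has $DL=dl(S^i)$, $W=w(S^i)$ and $s=|S^i|$. Let $B^i$ be its spend. The last plan minimizes $B$, and the empty plan has $B=0$, so $B^m\le0$. For $i<m$ we have $t^i<t_+$. Hence there is a finite $\nu_i\ge0$ such that both $(S^i,0)$ and $(S^{i+1},0)$ minimize $\ell+\nu_iB$ among all plans.

If $B^0\le\bar B$, take over $F$. Otherwise choose $i$ with $B^i>\bar B\ge B^{i+1}$, and mix the two plans so that the expected spend is $\bar B$. Let $\ell^*$ be the expected loss of this mixture. Every feasible lottery satisfies

$$\mathbb E[\ell]+\nu_i\bar B\ \ge\ \mathbb E[\ell+\nu_iB]\ \ge\ \ell^*+\nu_i\bar B,$$

so the mixture is optimal. ∎

## 7 Minority Shareholders and Senior Debt

Rescuers do not always acquire the whole bank. Suppose that a takeover of $u$ only gives the rescuer a *stake* $\alpha_u\in[0,1]$. The rescuer still covers any deficit, but the original shareholders keep $V_u=(1-\alpha_u)(a_u-L_u)^+$, and this amount is added to $B$. Lemma 2 is unchanged.

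The next theorem shows that a single exception to the hypotheses of Theorem 3, or to those of the exact case of Corollary 6, restores hardness. It covers the rescuer's market value and the welfare loss for every fixed $\lambda>0$.

**Theorem 11.** *Fix $\beta\in[0,1)$ and $\mu\in(0,1]$. Minimizing $\Phi_\mu$ is NP-hard on acyclic networks in each of the following settings.*

*(a) No claim is senior. The stake in one bank is a fixed $\alpha<1$, and all other stakes are 1.*

*(b) Exactly one claim is senior, all stakes are 1, and $\beta>0$.*

*(c) Only gift plans are allowed. No claim is senior, and only one failing bank has positive book equity.*

*Proof sketch.* We reduce from Clique. Edge banks reward the rescuer for saving a dense set of vertex banks. On its own this incentive is submodular. Every vertex bank also owes money to one exceptional bank $d$. Once more than $k$ vertex banks are saved, part of the additional money reaching $d$ leaks to its shareholders or to its junior creditor. This forces the rescuer to save exactly $k$ vertex banks. The full proof is in Appendix A.2.

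## 8 Abuse Revisited

In the last example of [EW21], two banks sign a loan after which both are insolvent. The central bank responds by bailing out an upstream debtor, and both signatories receive a windfall. Takeovers remove the reward for this maneuver.

Fix $\mu$ and set $c=0$. The *takeover policy* carries out the plan $(S,0)$ with full stakes, where $S$ is the lexicographically first minimizer of $\varphi$ of maximum size. By Lemma 4 this policy is optimal in every network. A *contract* among a nonempty set $C\subseteq N$ redistributes cash within $C$ and adds liabilities within $C$.

**Theorem 12.** *Suppose that the central bank follows the takeover policy and that a contract strictly increases $V_u$ for every $u\in C$. Then the new set of failing banks satisfies $F'\subseteq F\setminus C\subsetneq F$. In particular, any sequence of such contracts has length at most $|F|$.*

*Proof.* Under the policy, every failing bank has $V_u=0$. So all members of $C$ are healthy after the contract.

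Consider the clearing equations of the banks outside $C$, without intervention, when all members of $C$ pay in full. The contract does not affect these equations. Their greatest solution $b$ dominates, outside $C$, the no-intervention clearing vectors of both the old and the new network.

Suppose that all members of $C$ are healthy in one of these networks. Then they remain solvent when the other banks pay according to $b$. So $b$ extends to a clearing vector of that network, and it agrees with the greatest one outside $C$. Applying this to the new network gives $F'\subseteq F\setminus C$.

If $C\cap F=\emptyset$, the same argument applies to the old network and gives $F'=F$. For every $S$, the contract then changes neither $a_u(S)$ for $u\notin C$ nor the sum $\sum_{u\in C}(a_u(S)-L_u)$. So $\varphi$ is unchanged, the policy selects the same set, and $\sum_{u\in C}V_u$ is unchanged. This contradicts the assumption that every member gains. ∎

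The theorem does not promise that the remaining contracts benefit the central bank. A private rescue may, for example, remove the opportunity for a profitable takeover.

## 9 Conclusion

With an unlimited budget, the hardness of optimal bailouts in this model has two sources: windfalls to the shareholders of failing banks, and impaired senior claims of the rescuer. Either one, at a single bank, makes the problem NP-hard. When both are absent, optimal rescues can be computed in polynomial time for any topology, and they follow one ranking for all costs of public funds.

We have assumed that the rescuer can acquire a failing bank at its no-intervention value, as a resolution authority might. Shareholders who anticipate an indirect rescue may refuse to sell voluntarily, and the resulting bargaining problem is open. It would also be useful to know how sensitive the indices $\lambda_u$ are to errors in the network data.

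## References

- [BCS22] B. Bernard, A. Capponi, J. E. Stiglitz. Bail-ins and bailouts: incentives, connectivity, and systemic stability. *Journal of Political Economy*, 2022.
- [BF18] T. Banerjee, Z. Feinstein. Pricing of debt and equity in a financial network with comonotonic endowments. arXiv:1810.01372.
- [Dem18] G. Demange. Contagion in financial networks: a threat index. *Management Science*, 2018.
- [DVV24] K. Dasaratha, S. Venkatesh, R. Vohra. Optimal bailouts in diversified financial networks. arXiv:2406.12818.
- [EN01] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science*, 2001.
- [ES76] M. J. Eisner, D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 1976.
- [EW21] B. Egressy, R. Wattenhofer. Bailouts in financial networks. arXiv:2106.12315.
- [GJ79] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
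- [GLS81] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
- [HHW25] M. Hoefer, L. Huth, L. Wilhelmi. Fractional claims trades and donations in financial networks. arXiv:2502.06515.
- [JP20] M. O. Jackson, A. Pernoud. Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. arXiv:2012.12861.
- [KKZ22] P. Kanellopoulos, M. Kyropoulou, H. Zhou. Optimal bailouts and strategic debt forgiveness in financial networks. arXiv:2202.10986.
- [KM22] A. Klages-Mundt, A. Minca. Optimal intervention in economic networks using influence maximization methods. *European Journal of Operational Research*, 2022.
- [LLPP14] Z. Li, X. Lin, B. Peleato-Inarrea, I. Pollak. Optimal monitoring and mitigation of systemic risk in financial networks. arXiv:1410.2570.
- [LP12] Z. Li, I. Pollak. Sparsifying defaults: optimal bailout policies for financial networks in distress. arXiv:1209.3982.
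- [MS14] A. Minca, A. Sulem. Optimal control of interbank contagion under complete information. *Statistics & Risk Modeling*, 2014.
- [PK22] M. Papachristou, J. Kleinberg. Allocating stimulus checks in times of crisis. *The Web Conference*, 2022.
- [RV13] L. C. G. Rogers, L. A. M. Veraart. Failure and rescue in an interbank network. *Management Science*, 2013.
- [Sch00] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B*, 2000.
- [Top78] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## A Deferred Proofs

Both constructions are acyclic, so their clearing vectors are unique. Both contain two special banks with no cash. Bank $h$ has no liabilities and is the only healthy bank. Bank $z$ owes the rescuer more than its book assets and has no other creditor.

Define the *charge* of a failing bank $u$ as its default cost plus $\mu(V_u+p_{u,h})$. Since $V_h=y_h+\sum_up_{u,h}$, the objective $\Phi_\mu$ equals $\mu y_h$ plus the sum of all charges. Charges are nonnegative. The charge of $z$ is zero if it is taken over without a gift, or if it is given exactly its shortfall.

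### A.1 Proof of Theorem 9

Let $M=2^m-1$, $r=\beta/(2-\beta)$ and $\rho=1-r>0$. In addition to $h$ and $z$, we add the following banks.

- For $0\le i<j<m$, a pair bank $e_{ij}$ has no cash and owes $(1+r)2^{i+j+1}$ to the rescuer.
- For $0\le i<m$, bank $u_i$ owes $4^i$ to each of $h$ and $z$. For every $j\ne i$, it owes $2^{i+j+1}$ to the pair bank of $i$ and $j$. Its liabilities total $2^{i+1}M$, and its cash is $2^{i+1}M/(2-\beta)$.

Without a gift, $u_i$ pays the fraction $r$ of each debt and has default cost $\rho M2^i$.

Consider a gift plan that saves $u_i$ exactly for $i\in I$, and let $t=\sum_{i\in I}2^i$. The charge of $u_i$ is at least $\mu4^i$ if $i\in I$, and at least $\rho M2^i+\mu r4^i$ otherwise. If $i,j\in I$, then $e_{ij}$ receives $2\cdot2^{i+j+1}$, so its charge is at least $\mu\rho2^{i+j+1}$. Since

$$t^2=\sum_{i\in I}4^i+\sum_{i<j,\ i,j\in I}2^{i+j+1},$$

adding these bounds gives

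$$\Phi_\mu\ \ge\ \rho M(M-t)+\mu\rho t^2+\mu r\sum_{i=0}^{m-1}4^i .$$

A pair bank with at most one saved debtor receives no more than it owes. So equality holds if the rescuer gives exactly their shortfalls to the banks $u_i$ with $i\in I$, to all pair banks, and to $z$.

Every optimal gift plan therefore minimizes $\mu t^2-Mt$ over $t\in\{0,\dots,M\}$. For each integer $t^*$ from $M$ down to $2^{m-1}$, choose $\mu=M/(2t^*)\in[\frac12,1)$. These $2^{m-1}$ choices correspond to increasing values $\lambda\ge1$, and the unique minimizer is $t=t^*$. Bank $u_0$ is saved exactly when $t^*$ is odd. ∎

### A.2 Proof of Theorem 11

Independent Set is NP-hard in cubic graphs [GJ79]. By taking complements, Clique is NP-hard in regular graphs. Let $G$ be a $\Delta$-regular graph with $n$ vertices and edge set $E$, and let $2\le k<n$. We treat (c) as case (a) with $\alpha=0$ until the last step.

**Parameters.** Let

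$$
(\sigma_1,\sigma_2)=\begin{cases}(0,\ \mu(1-\alpha))&\text{in case (a)},\\(1-\beta,\ 1-\beta+\mu\beta)&\text{in case (b)}.\end{cases}
$$

In both cases $0\le\sigma_1<\sigma_2\le1$. Put $\sigma=(\sigma_1+\sigma_2)/2$, $\xi=\mu/4$, $r=\beta\xi$ and $\rho=1-r\ge3/4$. Define

$$
\tau=\frac{(1-\beta)\xi}{\rho},\qquad
\omega=\frac{\tau(1-\sigma)}{\mu},\qquad
\gamma=\frac{\tau\rho(\sigma_2-\sigma_1)}2,\qquad
\varepsilon=\frac\gamma{n^2}.
$$

Then $0<\tau\le\mu/3$ and $\gamma>0$. Each of $\tau$, $\omega$ and $\Delta\varepsilon$ is at most $1/3$. Finally let $A_j=\tau(nr+\rho j)$.

**Construction.** In addition to $h$ and $z$, we add the following banks.

- Each vertex bank has cash $\xi$ and total liabilities 1. It owes $\tau$ to $d$, $\omega$ to $h$, $\varepsilon$ to each incident edge bank, and the rest to $z$.
- Each edge bank has no cash and owes $\varepsilon$ to each of $h$ and $z$.
- Bank $d$ has no cash. In case (a), it owes $A_k$ to the rescuer and has $\alpha_d=\alpha$. In case (b), it owes a senior debt of $\beta A_k$ to the rescuer and owes $n/\mu$ to $h$.

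All banks except $h$ are failing. Among them, only $d$ can have positive book equity.

**Lower bounds on the charges.** Consider any plan. Let $U$ be the set of saved vertex banks, and let $j=|U|$.

A vertex bank in $U$ has charge at least $\mu\omega$. One outside $U$ pays at least the fraction $r$ of each debt and has charge at least $(1-\beta)\xi+\mu\omega r$. The second bound exceeds the first by $\tau\rho-\mu\omega\rho=\tau\rho\sigma$. So the bounds for the vertex banks sum to $\text{const}-\tau\rho\sigma j$.

Bank $d$ has assets at least $A_j$. We claim that its charge is at least

$$\psi(A_j),\qquad\text{where }\psi(a)=\sigma_1a+(\sigma_2-\sigma_1)(a-A_k)^+ .$$

In case (a), this follows from $V_d\ge(1-\alpha)(a_d-A_k)^+$. In case (b), a defaulting $d$ has charge exactly $\psi(a_d)$, and a saved $d$ has charge at least $n\ge A_j\ge\psi(A_j)$. Moreover,

$$\psi(A_j)=\psi(A_k)+\tau\rho\sigma(j-k)+\gamma|j-k|.$$

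An edge bank with $i$ endpoints in $U$ has assets at least $\varepsilon(2r+\rho i)$. If it is saved, its charge is at least $\mu\varepsilon$. If it defaults, its charge is $\kappa$ times its assets, where $\kappa=1-\beta+\mu\beta/2\le1$. Its charge is thus at least $\varepsilon f(i)$, where

$$f(i)=\min\{\mu,\ \kappa(2r+\rho i)\}.$$

We have $2\kappa r<\mu$ and $2\kappa-\mu=(1-\beta)(2-\mu)>0$. So the two terms of the minimum cross strictly between $i=0$ and $i=2$. It follows that $f(2)=\mu$ and that $\theta=2f(1)-f(0)-f(2)$ is positive.

Let $i_e$ be the number of endpoints of edge $e$ in $U$. Adding all the bounds gives

$$\Phi_\mu\ \ge\ C_0+\gamma\,\big|\,|U|-k\,\big|+\varepsilon\sum_{e\in E}f(i_e),\tag{5}$$

where $C_0$ does not depend on the plan and can be computed in polynomial time.

**The bounds are attained.** Given any $U$, make no gifts. Take over $U$, the bank $z$, and all edge banks with $f(i_e)=\mu$. In case (a), also take over $d$. The remaining edge banks have $i_e\le1$ and default, as does $d$ in case (b). Every charge equals its lower bound, so (5) holds with equality.

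**The reduction.** The last term of (5) lies between $0$ and $\varepsilon|E|<\gamma$. Hence every optimal plan has $|U|=k$. Let $e(U)$ be the number of edges inside $U$. Since $G$ is regular, for $|U|=k$ we have

$$\sum_{e\in E}f(i_e)=|E|f(0)+\Delta k\big(f(1)-f(0)\big)-\theta\,e(U).$$

The optimal value of $\Phi_\mu$ therefore determines $\max_{|U|=k}e(U)$, which equals $\binom k2$ if and only if $G$ has a $k$-clique. This proves (a) and (b).

For (c), take $\alpha=0$. The bound (5) holds in particular for gift plans. It is attained by replacing each takeover above with a gift of the bank's shortfall. ∎
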